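\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}
\newcommand{\QED}{\hfill Q.E.D.\medskip}
\begin{document}

\begin{center}
{\bf On the Time Needed to Clear a Large Tumor in a\\ Chemotherapy Model with a Safety Switch}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}

In Yin's reaction-diffusion model of chemotherapy, the drug is delivered only where the density of normal cells exceeds a safety level. We ask how long it takes to remove a large spherical tumor containing no normal cells when the injection rate is at most $V$. We work in $\R^n$ with constant coefficients. We assume that the untreated tumor can grow, and that a saturating dose kills it but leaves healthy tissue above the safety level.

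For large $V$, constant infusion removes the tumor at a speed of at least $\sigma_*-(A+o(1))/(\ln V)^2$, with explicit $\sigma_*$ and $A$. Suppose that the tumor suppresses normal cells strongly enough. If the product of the drug's diffusivity and decay rate is below an explicit threshold, then no treatment improves either term. If the product is above a second explicit threshold, then periodic pulses reach a speed greater than $\sigma_*$. Constant infusion does not, provided that the maximal kill rate of normal cells is less than half their growth rate. The two thresholds coincide when there is no immune influx, and also on an explicit set of parameters with nonempty interior.

\sect{1. Introduction}

Chemotherapy damages normal tissue as well as tumors, so a treatment has to be suspended when normal cells become scarce. Models of this trade-off include the ODE system of de Pillis and Radunskaya \cite{DR} and its one-dimensional diffusive version by Ansarizadeh, Singh and Richards \cite{ASR}. Yin \cite{Y} extended the latter to all dimensions and built the suspension rule into the equations. With constant coefficients, his system for normal cells $N$, tumor cells $T$, immune cells $I$ and a drug $U$ is
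\begin{align}
N_t&=d_1\Delta N+r_1N(1-b_1N)-c_4TN-a_3\phi(U)N,\tag{1.1}\\
T_t&=d_2\Delta T+r_2T(1-b_2T)-c_2IT-c_3TN-a_2\phi(U)T,\tag{1.2}\\
I_t&=d_3\Delta I+s+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1\phi(U)I,\tag{1.3}\\
U_t&=d_4\Delta U+v(x,t)H(N-a_0)-k_2U.\tag{1.4}
\end{align}
Here $\phi(U)=1-e^{-U}$, $v$ is the injection rate and $H$ is a smoothed Heaviside function. We call the factor $H(N-a_0)$ the safety switch.

The paper \cite{Y} treats well-posedness, extinction of the tumor for small $r_2$, and existence of an optimal dosage in a bounded domain. Morgan, Tang and Yin \cite{MTY} studied the same questions for injection through the boundary. Liu and Yin \cite{LY} added Allee effects and compared pulsed schedules numerically. The simulations in \cite{ASR} suggest injecting near the invasive front.

The switch has a consequence which these works do not examine. A tumor destroys the normal cells inside it, and so it turns off its own treatment. The drug must diffuse in from the margin, and the injection can move inward only after normal cells have grown back. This leads to our question:

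\begin{quote}
{\em How fast can a large tumor be removed when $0\le v\le V$, and is it best to inject at the maximal rate all the time?}
\end{quote}

We study (1.1)--(1.4) in $\R^n$, $n\ge1$, for a tumor of radius $R$. Put
\[
r=r_1-a_3,\qquad \sigma_*=2\sqrt{d_1r},\qquad \lambda=\sqrt{r/d_1},\qquad
\mu=\frac{\sigma_*+\sqrt{\sigma_*^2+4d_4k_2}}{2d_4},
\]
and, with a sufficiently large constant $C$,
\begin{equation}
\sigma_\pm=\sigma_*-\frac{A}{L^2}\pm C\,\frac{\ln L}{L^3},\qquad
A=\frac{\pi^2d_1\mu^2}{\lambda},\qquad L=\ln V.\tag{1.5}
\end{equation}
The answer depends on how $d_4k_2$ compares with
\begin{equation}
\kappa(g)=d_1r+2\sqrt{d_1d_2\,r\,g},\qquad g=r_2-\frac{c_2s}{k_1}.\tag{1.6}
\end{equation}
We also use a number $\bar g\in\{g,r_2\}$, which equals $g$ if $s=0$ or if condition (2.4) below holds. Under the assumptions H(2.1)--H(2.3) and for large $V$, we prove the following. Times are given up to a constant independent of $R$.
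\begin{enumerate}
\item Constant infusion $v\equiv V$ clears the tumor within time $R/\sigma_-$ (Theorem 3.1).
\item If $c_4$ is large and $d_4k_2<\kappa(g)$, then every treatment needs time at least $R/\sigma_+$ (Theorem 4.1).
\item If $c_4$ is large and $2a_3<r_1$, then constant infusion needs time at least $R/\sigma_+$, whatever the value of $d_4k_2$ (Theorem 5.1).
\item If $d_4k_2>\kappa(\bar g)$, then periodic pulses clear the tumor within time $R/\hat\sigma$, where $\hat\sigma>\sigma_*$ does not depend on $V$ (Theorem 6.1).
\end{enumerate}

The threshold has a simple interpretation. After a dose, the zone saturated with drug first expands and then recedes. If the tumor can keep up with the receding edge, then the advancing normal cells always meet either drug or tumor. If it cannot, then a gap opens in which they grow at the full rate $r_1$.

A correction of the form (1.5) was found by Brunet and Derrida \cite{BD} for the scalar Fisher--KPP equation with a cutoff, and was proved in \cite{DPK}. We use their damped sine profile. Here no cutoff is imposed. It is produced by the tumor, at the limit of penetration of the drug. A related saturation of the invasion speed appears in \cite{DHV} for bacteria whose toxin clears a zone ahead of their colony. It is known that a favorable region ahead of a KPP front can accelerate it \cite{HS,GL,GGM}, and our main task is to decide when a treatment can create such a region. Fronts controlled by a killing term that can be placed freely are studied in \cite{ALV,BCS}. In our problem the solution itself determines where the control can act, and the system has no comparison principle. To our knowledge, neither the clearance time nor a criterion such as (1.6) has been obtained before for this model.

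Section 2 contains the assumptions and basic estimates. Sections 3--6 prove the four statements in order. Section 7 gives concluding remarks.

\sect{2. Assumptions and Basic Estimates}

The following conditions are in force in the rest of the paper.

\medskip\noindent
H(2.1): All coefficients are positive constants, except that $s=0$ is allowed. The function $H\in C^1(\R)$ takes values in $[0,1]$, vanishes on $(-\infty,0]$ and equals $1$ on $[\delta,\infty)$.

\medskip\noindent
H(2.2): $\quad g>0,\qquad a_2>r_2,\qquad r>r_1b_1(a_0+\delta)$.

\medskip\noindent
H(2.3): The initial values are $I_0=s/k_1$, $U_0=0$, and H\"older continuous functions $0\le N_0\le1/b_1$, $0\le T_0\le1/b_2$ such that, for a fixed $\theta_0>0$,
\[
N_0=0,\ \ T_0\ge\theta_0\ \text{ in }B_R,\qquad N_0=1/b_1,\ \ T_0=0\ \text{ outside }B_{R+1}.
\]

Condition H(2.2) says that the immune system alone does not stop the tumor, that a saturating dose does, and that healthy tissue tolerates this dose.

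A {\em treatment} is a measurable function $v$ with $0\le v\le V$. Its clearance time is
\[
t_R(v)=\inf\{t:\ T\le\eps_0\text{ in }\R^n\times[t,\infty)\}.
\]
The detection level $\eps_0$ is any fixed number in $(0,\theta)$, where $\theta$ is given by Lemma 2.3. If the switch were absent, $t_R(V)$ would be bounded independently of $R$ for large $V$, because $a_2>r_2$.

Constants do not depend on $R$, $v$ or $V$, except that $C_V$ may depend on $V$. A constant is {\em structural} if it is also independent of $c_4$. The phrase ``for large $V$'' means for $V\ge V_0$, where $V_0$ is independent of $R$ and $v$. We write $b=r_1b_1$ and fix
\[
N_1\in(a_0+\delta,\,r/b),\qquad m=\tfrac12(a_2-r_2),\qquad M\ \text{ with }\ r_2-a_2\phi(M)=-m.
\]

Let $f=vH(N-a_0)$ be the delivered rate. A point where $f>0$ is called a {\em source}. Then $U$ is the space-time convolution of $f$ with
\[
\Gamma(x,u)=(4\pi d_4u)^{-n/2}\exp\Big(-k_2u-\frac{|x|^2}{4d_4u}\Big),\qquad u>0,
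\]
extended by zero for $u\le0$. Integrating $e^{p|x|}\Gamma$ in polar coordinates gives, for $p\ge0$ in a bounded set,
\begin{equation}
\int_{|x|\ge z}\Gamma(x,u)\,dx\le C(1+u)^ne^{-pz+(d_4p^2-k_2)u}.\tag{2.1}
\end{equation}
Taking a small $p>0$, we see that
\begin{equation}
\text{sources at distance at least $L^2/2$ from $x$ contribute $o(1)$ to $U(x,t)$ as }V\to\infty.\tag{2.2}
\end{equation}

\head{Lemma 2.1.} For every treatment there is a unique bounded global solution. It is nonnegative, with $N\le1/b_1$ and $T\le1/b_2$. There are structural constants $K$ and $\beta\in(0,1)$ such that
\begin{equation}
T_t-d_2\Delta T\ge T\max\{-K,\ g-K(T^\beta+N+U)\}.\tag{2.3}
\end{equation}
{\bf Proof.} Local existence and uniqueness are standard. The maximum principle gives nonnegativity, the bounds for $N$ and $T$, and $U\le V/k_2$. Since $I_t\le d_3\Delta I+s+\rho I$, the solution is global.

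Let $Z=I+\rho T/(\alpha c_2)$, so that the term $-c_2IT$ absorbs $\rho IT/(\alpha+T)$. Let $\chi=\exp(-\eps\sqrt{1+|x-x_0|^2})$, so that $|\Delta\chi|\le(\eps^2+n\eps)\chi$. For small $\eps$,
\[
\frac d{dt}\int Z\chi\,dx\le C-\frac{k_1}2\int Z\chi\,dx .
\]
Hence the integrals of $I$ over unit balls are uniformly bounded. The inequality $I(t+1)\le e^\rho(e^{d_3\Delta}I(t)+s)$ now gives a structural bound for $I$. Therefore $T_t-d_2\Delta T\ge-K_0T$ with structural $K_0$, and
\[
I(t)\le\frac s{k_1}+C\int_0^te^{-k_1u}e^{ud_3\Delta}T(t-u)\,du .
\]
Take $p>\max\{1,d_3/d_2,K_0/k_1\}$. H\"older's inequality for the two Gaussian kernels gives, with $C$ independent of $u$,
\[
e^{ud_3\Delta}T(t-u)\le C\big(e^{ud_2\Delta}T^p(t-u)\big)^{1/p}\le Ce^{K_0u/p}\,T(t)^{1/p}.
\]
Thus $I\le s/k_1+CT^{1/p}$ pointwise. Since $\phi(U)\le U$, (2.3) follows. \QED

We set $\bar g=g$ if
\begin{equation}
\rho\ge c_1\Big(\alpha+\frac1{b_2}\Big),\quad d_3\le d_4,\quad k_2<k_1,\quad
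a_1c_2s\Big(\frac{d_4}{d_3}\Big)^{n/2}\le a_2k_1(k_1-k_2),\tag{2.4}
\end{equation}
and $\bar g=r_2$ otherwise. If $s=0$, then $\bar g=g$ in either case.

\head{Lemma 2.2.} Let $\bar\sigma>2\sqrt{d_2\bar g}$. There are constants $C,\nu_1>0$ with the following property. If $j>0$, $0\le u_1<u_2\le t$ and
\[
U(y,t-u)\ge M\qquad\text{for }u_1\le u\le u_2,\ \ |y-x|\le j+\bar\sigma u,
\]
then $b_2T(x,t)\le Ce^{-\nu_1j}+e^{\bar gu_1-m(u_2-u_1)}$.\\
{\bf Proof.} We first show that $T_t-d_2\Delta T\le\bar gT$. Only the case (2.4) needs an argument. In that case $J=s/k_1-I$ satisfies
\[
J_t-d_3\Delta J+(k_1+a_1\phi(U))J\le\frac{a_1s}{k_1}\phi(U).
\]
By concavity, $(\partial_t-d_4\Delta+k_2)\phi(U)\ge0$. As $d_3\le d_4$, we get
\[
e^{ud_3\Delta}\phi(U(t-u))\le(d_4/d_3)^{n/2}e^{k_2u}\phi(U(t)).
\]
Duhamel's formula and (2.4) give $c_2J\le a_2\phi(U)$. Hence $r_2-c_2I-a_2\phi(U)\le g$.

Let $\nu_1=\sqrt{\bar g/d_2}$. For a large constant $C'$, the function
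\[
F(y,t-u)=\exp\Big(\nu_1\big(\sqrt{C'^2+|y-x|^2}-j-\bar\sigma u\big)\Big)
\]
satisfies $F_t-d_2\Delta F\ge\bar gF$, and $F\ge1$ when $|y-x|=j+\bar\sigma u$. Add to $F$ the function of time which equals $1$ at $t-u_2$, decays at rate $m$ until $t-u_1$, and then grows at rate $\bar g$. The sum dominates $b_2T$ in the cone by the comparison principle. \QED

In particular, $T$ is as small as we please at the center of the top of a sufficiently large cylinder in which $U\ge M$.

Next fix $\sigma_0\in(0,2\sqrt{d_2g})$. If $d_4k_2<\kappa(g)$, we can and do choose it so that
\begin{equation}
\sigma_*^2+2\sigma_*\sigma_0>4d_4k_2.\tag{2.5}
\end{equation}
A point or set is called {\em quiet} if $N\le\eta$ and $U\le\eta$ there, where $\eta$ is as follows.

\head{Lemma 2.3.} There are positive structural constants $h$, $\eta<a_0$, $\theta\le\theta_0$, $\theta'$ and $K'$ with the following properties.

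(a) If $B_h(x)\subset B_R$ and $B_h(x)\times[0,t]$ is quiet, then $T(x,t)\ge\theta$.

(b) Let $x(\cdot)$ move with constant velocity $w$, where $|w|\le\sigma_0$, and let $t_1\le t_2\le t$. If $T(\cdot,t_1)\ge\theta$ in $B_h(x(t_1))$, and $B_h(x(t'))\times\{t'\}$ is quiet for $t_1<t'<t_2$, then $T(x(t),t)\ge\theta'e^{-K'(t-t_2)}$.\\
{\bf Proof.} We use compactly supported moving subsolutions, a classical device for KPP equations (cf.\ \cite{AW}). Let $(\lambda_h,\psi)$ be the principal Dirichlet eigenpair of $-\Delta$ in $B_h$. Let $\psi_w$ be $e^{-w\cdot y/2d_2}\psi(y)$, normalized to have maximum $1$. Then $\Psi=\psi_w(y-x(t))$ satisfies
\[
\Psi_t-d_2\Delta\Psi=\Big(\frac{|w|^2}{4d_2}+d_2\lambda_h\Big)\Psi .
\]
Choose $h$ and $\eta$ with $\sigma_0^2/4d_2+d_2\lambda_h+K(\eta^\beta+2\eta)\le g$, and let $\theta=\min\{\theta_0,\eta\}$. By (2.3), $\theta\Psi$ stays below $T$ while the ball is quiet. With $w=0$ this is (a). After time $t_2$, (2.3) shows that $\theta e^{-(K+g)(t-t_2)}\Psi$ stays below $T$. This gives (b). \QED

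\sect{3. Clearance by Constant Infusion}

\noindent{\bf Theorem 3.1.} Assume H(2.1)--H(2.3). For large $V$ and all $R$,
\[
t_R(V)\le R/\sigma_-+C_V .
\]

We need two lemmas.

\head{Lemma 3.2.} Let $r'>bN_1$ and $0<\sigma<2\sqrt{d_1r'}$, and define $\omega>0$ by $\omega^2=r'/d_1-\sigma^2/4d_1^2$. There is a continuous nonincreasing function $q$ which equals $N_1$ on $(-\infty,0]$, vanishes on some interval $[\xi_1,\infty)$, has $q'(0)=0$, and solves
\[
d_1q''+\sigma q'+q(r'-bq)=0\qquad\text{on }(0,\xi_1).
\]
If $r'$ stays in a compact subset of $(bN_1,\infty)$ and $\omega\to0$, then $\xi_1\le\pi/\omega+C\ln(1/\omega)$.\\
{\bf Proof.} Solve the equation with $q(0)=N_1$, $q'(0)=0$. While $q>0$, the function $P=-q'/q$ satisfies
\[
P'=P^2-\frac\sigma{d_1}P+\frac{r'-bq}{d_1}=\Big(P-\frac\sigma{2d_1}\Big)^2+\omega^2-\frac{bq}{d_1}.
\]
The first expression gives $P\ge(r'-bN_1)(1-e^{-\sigma\xi/d_1})/\sigma$, so $q$ decays exponentially. Hence $bq/d_1\le\omega^2\min\{\omega,\frac12\}$ after a finite distance, which is $O(\ln(1/\omega))$ as $\omega\to0$. By the second expression, $P$ blows up within a further distance $\pi\omega^{-1}(1-\min\{\omega,\frac12\})^{-1/2}=\pi/\omega+O(1)$. At the blow-up point $q$ vanishes. \QED

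Let $U_\sigma(\xi,t)$ be the drug concentration at $x_1=\sigma t+\xi$ produced by $f=V\mathbf 1_{\{x_1<\sigma t\}}$. It is proportional to $V$, decreasing in $\xi$ and increasing in $t$. Define $\nu>0$ by $d_2\nu^2+\sigma_*\nu=m$.

\head{Lemma 3.3.} Let $v\equiv V$, and let $q$ be as in Lemma 3.2 with $r'=r-\eps$, $\eps>0$. Put $\ell=\xi_1+\nu^{-1}\ln^+(c_4/b_2\eps)$ and suppose that $U_\sigma(\ell,t_0)\ge M$. Then, with $D_0=1+\ell+(r_2+m)t_0/\nu$,
\[
N\ge N_1\ \text{ for }|x|\ge R+D_0-\sigma t,\qquad b_2T\le e^{\nu(R+D_0-\sigma t-|x|)}\ \text{ everywhere}.
\]
{\bf Proof.} Fix a unit vector $e$ and let $\xi=R+D_0-\sigma t-x\cdot e$. We always have
\begin{equation}
b_2T\le\exp\big(\nu(R+1-x\cdot e)+(r_2+d_2\nu^2)t\big).\tag{3.1}
\end{equation}
For $t\le t_0$ the right side is at most $e^{\nu(\xi-\ell)}$.

Suppose that $N\ge a_0+\delta$ in $\{\xi\le0\}$ up to a time $\bar t$. Then $U\ge M$ for $\xi\le\ell$ and $t_0\le t\le\bar t$. In this region $e^{\nu(\xi-\ell)}$ is a supersolution of $T_t=d_2\Delta T-mT$, and it equals $1$ at $\xi=\ell$. Thus $b_2T\le e^{\nu(\xi-\ell)}$ up to time $\bar t$. In particular $c_4T\le\eps$ for $\xi\le\xi_1$.

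It follows that $q(\xi)$ is a subsolution of (1.1), since its corner at $\xi_1$ is convex. It lies below $N_0$ at $t=0$. So $N\ge N_1>a_0+\delta$ in $\{\xi\le0\}$ up to time $\bar t$. By uniform continuity of $N$, the supposition extends beyond $\bar t$, and hence to all times. Finally take $e=x/|x|$. \QED

\noindent{\bf Proof of Theorem 3.1.} Take $\eps=L^{-3}$ and $\pi/\omega=L/\mu-C_0\ln L$. If the structural constant $C_0$ is large, Lemma 3.2 gives $\ell\le L/\mu-\ln L$ for large $V$. The corresponding speed is
\[
\sigma=2\sqrt{d_1(r-\eps-d_1\omega^2)}\ge\sigma_- .
\]
For $\xi\ge0$ we have $U_\sigma(\xi,\infty)=c_\sigma Ve^{-\mu_\sigma\xi}$. Here $\mu_\sigma\le\mu$ is the positive root of $d_4p^2-\sigma p-k_2=0$, and $c_\sigma$ is bounded below for $\sigma\le\sigma_*$. Also $U_\sigma(\xi,t)\ge U_\sigma(\xi,\infty)-Ve^{-k_2t}/k_2$. With $t_0=L/k_2$ we obtain $U_\sigma(\ell,t_0)\ge c_\sigma L^\mu-1/k_2\ge M$. The bound for $T$ in Lemma 3.3 proves the theorem. \QED

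\sect{4. A Speed Limit for General Treatments}

\noindent{\bf Theorem 4.1.} Assume H(2.1)--H(2.3) and fix $\tau_0\ge0$. There is a structural constant $c_4^*$, depending on $\tau_0$, such that for $c_4\ge c_4^*$, large $V$ and all $R$,
\[
t_R(v)\ge R/\sigma_+-C_V
\]
in each of the following cases:

(i) $d_4k_2<\kappa(g)$ and $v$ is any treatment;

(ii) $v$ is a treatment for which
\begin{equation}
U(x,t)\le U(x,t')+\eta/4\qquad\text{whenever }t'\ge t+\tau_0,\ \ |x|\le R-L^2.\tag{4.1}
\end{equation}

The growth rate of $N$ is at most $r+a_3e^{-U}-c_4T$. The main point of the proof is that, ahead of the sources, $T$ is bounded below by a negative power of $1+U$. For large $c_4$ this keeps the growth rate below $r$.

\head{Proof.} {\em Step 1: the barrier.} Let
\[
\ell=\frac{L+(n+2)\ln L}{\mu},\quad \omega=\frac{\pi}{\ell+2/\lambda},\quad
\lambda'=\sqrt{\lambda^2-\omega^2},\quad \sigma=2d_1\lambda'+L^{-3}.
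\]
Then $\sigma\le\sigma_+$ and $\sigma=\sigma_*-O(L^{-2})$. We may assume $R>2L^5$. We use the depth
\[
\xi=R-L^2-\sigma t-|x|,\qquad 0\le t\le t^*:=(R-2L^5)/\sigma .
\]
Note that $|x|\ge L^5-\xi$ for these times. On $[0,\ell]$ define
\[
P(\xi)=\lambda'-\omega\cot\big(\omega\xi+\arctan(\omega/\lambda')\big).
\]
Then $P(0)=0$ and $P'=(P-\lambda')^2+\omega^2$, and $P(\ell)\to2\lambda$ as $V\to\infty$. Let $P$ decrease linearly to zero on $[\ell,\ell+1]$ and vanish outside $[0,\ell+1]$. Put $W(\xi)=b_1^{-1}\exp(-\int_0^\xi P)$.

As $V\to\infty$, $P$ tends to $\lambda-1/(\xi+1/\lambda)$ locally uniformly on $[0,\infty)$. So there is a structural $\xi_0$ with $W(\xi_0)\le\eta/2$ for large $V$. Since $d_1(n-1)/|x|\le L^{-3}$ on the support of $P$,
\begin{equation}
\frac{(\partial_t-d_1\Delta)W(\xi)}{W(\xi)}\ge d_1(P'-P^2+2\lambda'P)\ge
\begin{cases}r,&0<\xi<\ell,\\ -d_1(3\lambda+9\lambda^2),&\xi>\ell.\end{cases}\tag{4.2}
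\end{equation}

Suppose that, for some $\bar t\le t^*$,
\begin{equation}
N\le\eta\qquad\text{for }\xi\ge\xi_0,\ \ t\le\bar t.\tag{4.3}
\end{equation}
From now on all times are at most $\bar t$. As $\eta<a_0$, all sources lie in $\{\xi<\xi_0\}$.

\step{Step 2: the core.} A source at time $t-u$ is at distance at least $\xi(x,t)-\xi_0+\sigma u$ from $x$. Apply (2.1) with $p=\mu-1/L$, for which $k_2+\sigma p-d_4p^2\ge c/L$. This gives
\[
U\le CVL^{n+1}e^{-p(\xi-\xi_0)},
\]
which is $O(1/L)$ for $\xi\ge\ell-h$. That region is therefore quiet, and Lemma 2.3(a) yields
\begin{equation}
T\ge\theta\qquad\text{for }\xi\ge\ell.\tag{4.4}
\end{equation}

\step{Step 3: the drug along backward rays.} Fix $(x_0,t_0)$ with $0\le\xi\le\ell$ and let $e=-x_0/|x_0|$. Let $\sigma_1>0$ be a structural constant with $\sigma_*^2+2\sigma_*\sigma_1>4d_4k_2$. We claim that there are structural $\gamma,u_0>0$ such that
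\begin{equation}
U(x,t_0-u)\le e^{-\gamma u}U(x_0,t_0)+\eta/4\tag{4.5}
\end{equation}
whenever $|x-x_0-\sigma_1ue|\le h$, $u_0\le u\le t_0$ and $\sigma_1u\le\ell+h$.

By (2.2), sources outside $B_{L^2}(x_0)$ contribute at most $\eta/4$ to the left side. Consider a source $(y,t_0-a)$ with $y\in B_{L^2}(x_0)$ and $a>u$. It satisfies $|y|\ge|x_0|+\sigma a-\xi_0$. Moreover $|y|\ge L^4$ and $y\cdot e<0$, so $|y|+y\cdot e\le L^4/|y|\le1$. Hence $X=x_0-y$ satisfies
\[
X\cdot e\ge\sigma a-\xi_0-1.
\]
Write $x=x_0+uw$. Then $|w|\le\sigma_1+h/u$ and $|X+aw|\ge Sa$, where $S=\sigma+\sigma_1-(h+\xi_0+1)/u$ is positive for large $u$. A direct computation gives
\[
\frac{\Gamma(X+uw,a-u)}{\Gamma(X,a)}=\Big(\frac a{a-u}\Big)^{n/2}
\exp\Big\{u\Big(k_2+\frac{|w|^2}{4d_4}-\frac{|X+aw|^2}{4d_4a(a-u)}\Big)\Big\}.
\]
With $z=u/(a-u)$, the right side is at most
\[
(1+z)^{n/2}e^{-uS^2z/4d_4}\cdot\exp\Big\{-u\Big(\frac{S^2-|w|^2}{4d_4}-k_2\Big)\Big\}.
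\]
The first factor is at most $1$ when $uS^2\ge2nd_4$. By the choice of $\sigma_1$, the second is at most $e^{-\gamma u}$ for large $u$ and $V$. Integrating against $f$ proves (4.5).

In case (i) we take $\sigma_1=\sigma_0$, which (2.5) permits. In case (ii) we take $\sigma_1=J\sigma_0$ with a large $J\ge2$. For $u\ge2\tau_0$, (4.1) gives $U(x,t_0-u)\le U(x,t_0-u/J)+\eta/4$ when $|x|\le|x_0|$, and we apply (4.5) with $u/J$ in place of $u$. After changing $\gamma$ and $u_0$, with $\sigma_0u_0\ge h+\xi_0$, we have in both cases
\begin{equation}
U(x,t_0-u)\le e^{-\gamma u}U(x_0,t_0)+\eta/2\qquad\text{for }|x-x_0-\sigma_0ue|\le h,\ \ u_0\le u\le u_2,\tag{4.6}
\end{equation}
where $u_2=\min\{t_0,(\ell+h)/\sigma_0\}$.

\step{Step 4: the tumor follows the drug.} Let $u_1=u_0+\gamma^{-1}\ln(1+2U(x_0,t_0)/\eta)$. By (4.3) and (4.6), the ball $B_h(x_0+\sigma_0ue)$ is quiet at time $t_0-u$ for $u_1<u<u_2$. For $u=u_2$ we have $T\ge\theta$ on this ball, by H(2.3) or by (4.4). Lemma 2.3(b) gives
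\[
T(x_0,t_0)\ge\theta'e^{-K'\min\{u_1,u_2\}}\ge\theta''\big(1+U(x_0,t_0)\big)^{-K'/\gamma}
\]
with structural $\theta''>0$. Choose $c_4^*$ such that
\[
c_4^*\theta''\ge a_3\sup_{z\ge0}e^{-z}(1+z)^{K'/\gamma},\qquad c_4^*\theta\ge r_1+d_1(3\lambda+9\lambda^2).
\]
Then the growth rate of $N$ is at most the right side of (4.2). Since $N\le W$ on $\{\xi=0\}$ and at $t=0$, we get $N\le W$ in $\{\xi\ge0\}$.

This improves (4.3) to $N\le\eta/2$. By continuity, (4.3) holds with $\bar t=t^*$. Now (4.4) gives $T(0,t^*)\ge\theta>\eps_0$, so $t_R(v)\ge t^*$. \QED

\noindent{\bf Remark 4.1.} Case (ii) contains every treatment under which $U$ is nondecreasing in time. The largeness of $c_4$ keeps normal cells out of the tumor. If $c_4<a_3b_2$, comparison with a KPP equation shows that they invade an untreated tumor faster than $\sigma_*$.

\sect{5. The Exact Speed for Constant Infusion}

Under constant infusion the delivered rate need not be monotone, because the switch may open and close again. We show that it stops closing after an initial period.

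\head{Theorem 5.1.} Assume H(2.1)--H(2.3) and $2a_3<r_1$. If $c_4$ exceeds a structural constant, then for large $V$ and all $R$,
\[
R/\sigma_+-C_V\le t_R(V)\le R/\sigma_-+C_V .
\]

The extra assumption means that $a_3<r$. Since $r_1-\sigma_*^2/4d_1=a_3$, we can fix $\sigma_a\in(0,\sigma_*)$, $\lambda_a=\sigma_a/2d_1$, $p\in(0,\lambda_a)$, $\Lambda_1$ and $r'$ with
\begin{equation}
r_1-d_1\lambda_a^2<\Lambda_1<\Lambda:=\Lambda_1+p\sigma_a<r'<r.\tag{5.1}
\end{equation}
For a point $Q=(y,t)$, let
\[
\cC(Q,\tau)=\{(x,t'):\ |x-y|\le\sigma_a(t'-t-\tau)\}.
\]
We say that $Q$ {\em ignites with delay $\tau$} if $N\ge a_0+\delta$ in $\cC(Q,\tau)$.

\head{Lemma 5.2.} There are positive structural constants $\eps$, $h_1$, $C$ and $\tau_0$ with the following properties. Suppose that
\begin{equation}
c_4T(x,t')\le\eps\qquad\text{for }t'\ge t,\ \ |x-y|\le2h_1+\sigma_a(t'-t).\tag{5.2}
\end{equation}

(a) If $\int_{B_{h_1}(y)}N(x,t)\,dx\ge\vartheta$ with $0<\vartheta<1$, then $(y,t)$ ignites with delay $C+\ln(1/\vartheta)/r'$.

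(b) If $N(y,t+1)>\eta$, then $(y,t+1)$ ignites with delay $\tau_0$.\\
{\bf Proof.} In the region (5.2), $N$ is a supersolution of $N_t=d_1\Delta N+N(r-\eps-bN)$. Take $\eps<r-bN_1$ small and $h_1$ large, so that
\[
r-\eps-d_1\lambda_{2h_1}>\max\{r',\sigma_a^2/4d_1\}.
\]
We recall the standard behavior of this logistic equation in $B_{2h_1}$ with zero boundary values. Nonzero nonnegative solutions converge to the unique positive steady state, whose central value tends to $(r-\eps)/b$ as $h_1\to\infty$. We take $h_1$ so large that this value exceeds $a_0+\delta$.

Let $\psi$ be the principal eigenfunction in $B_{2h_1}(y)$. Positivity of the Dirichlet heat kernel and Hopf's lemma give $N(\cdot,t+1)\ge c\vartheta\psi$. The function $c\vartheta e^{r'(t'-t-1)}\psi$ is a subsolution until it reaches a small fixed height. Moving subsolutions as in Lemma 2.3 then carry a fixed lower bound along every ray of speed at most $\sigma_a$. At any point of such a ray we stop the ball, and after a fixed time $N$ exceeds $a_0+\delta$ at its center. This proves (a).

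For (b), use $N(t+1)\le e^{r_1}e^{d_1\Delta}N(t)$ and $N\le1/b_1$. If $h_1$ is large, these give the hypothesis of (a) with a structural $\vartheta$. \QED

\noindent{\bf Lemma 5.3.} Let $v\equiv V$, and let $c_4$ exceed a structural constant. There are constants $t_1$ and $\tau_1\ge\tau_0$ such that, for large $V$, every point $(y,t)$ with $N(y,t)>\eta$ ignites with delay $\tau_1$. If $t\ge t_1$, it ignites with delay $\tau_0$.\\
{\bf Proof.} The constants $t_1,\tau_1,\dots,\tau_5$ below may depend on $c_4$. After them we choose a large number $u$, then a large number $D$, and finally $V_0$.

\step{Step 1: the outer layer.} For large $V$, Lemma 3.3 applies with $\sigma=\sigma_a$ and $t_0=1$. Thus $N\ge N_1$ for $|x|\ge R+D_0-\sigma_at$, with $D_0$ independent of $V$. For any fixed $D'$ and large $V$, it follows that $U\ge M$ when $t\ge1$ and $|x|\ge R-D'-\sigma_at$. Comparison in half-spaces gives
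\[
b_2T\le e^{-m(t-1)}+e^{\nu(R-D'-\sigma_at-|x|)},\qquad t\ge1 .
\]
Choose $t_1\ge2$ with $c_4e^{-m(t_1-2)}\le b_2\eps/2$, and take $D'-D$ large. By Lemma 5.2(b), the assertion holds when $t\ge t_1$ and $|y|\ge R-D$.

The bound $N(t)\le e^{r_1t}e^{td_1\Delta}N_0$ shows that
\begin{equation}
N(y,t)>\eta\quad\Longrightarrow\quad R-|y|\le C(1+t).\tag{5.3}
\end{equation}
So points with $N>\eta$ and $t\le t_1$ satisfy $|y|\ge R-D_1$, where $D_1=C(1+t_1)$. They ignite with delay $\tau_1=\max\{\tau_0,(D_0+D_1)/\sigma_a\}$, which does not depend on $D$.

It remains to treat $Q=(y,t)$ with $N(Q)>\eta$, $t\ge t_1$ and $|y|<R-D$. By induction on the integer part of $t$, we may assume the lemma for all points with time at most $t-1$.

\step{Step 2: a point that is not quiet clears a cone.} We claim that there is a constant $\tau_2$ such that $c_4T\le\eps$ in $\cC(Q',\tau_2)$ whenever $Q'$ is not quiet and has time at most $t-1$. By Lemma 2.2, it suffices to show that $U\ge M$ in $\cC(Q',\tau)$ for some constant $\tau$.

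Let $e_1,\dots,e_n$ be the coordinate vectors. There are constants $j$ and $h_2$ such that, when $|X|+a\ge h_2$,
\begin{equation}
\frac{(2n+1)M}\eta\,\Gamma(X,a)\le\Gamma(X,a-j)+\sum_{i,\pm}\Gamma(X\pm je_i,a).\tag{5.4}
\end{equation}
Indeed, if $|X|\le a\sqrt{d_4k_2}$ and $a\ge2j$, the time shift multiplies $\Gamma$ by at least $e^{k_2j/2}$. If $|X|\ge a\sqrt{d_4k_2}$ and $|X|\ge j\sqrt n$, one of the space shifts multiplies it by at least $\exp(j\sqrt{k_2/16nd_4})$.

Suppose first that some point not later than $Q'$, at distance $|X|+a\le h_2$ from it, has $N>\eta$. That point ignites with delay $\tau_1$. Hence $U\ge cV\ge M$ in a cone $\cC(Q',\tau)$.

Otherwise $U(Q')>\eta$, and (5.4) applies to the whole set $\Sigma$ of sources earlier than $Q'$. So one of the $2n+1$ space-time shifts $Z$ satisfies
\[
V\int_\Sigma\Gamma(Q'-\tilde Q-Z)\,d\tilde Q\ge M .
\]
Let $Q''\in\cC(Q',\tau_1+j/\sigma_a)$. Every point of $\Sigma$ ignites with delay $\tau_1$, so $f=V$ on the translate $\Sigma+Z+Q''-Q'$. Thus $U(Q'')\ge M$, and the claim follows.

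Put $\tau_3=\tau_2+1+2h_1/\sigma_a$. If $Q\in\cC(Q',\tau_3)$ for some $Q'$ that is not quiet, then (5.2) holds at $(y,t-1)$, and Lemma 5.2(b) finishes the proof. We therefore suppose that
\begin{equation}
\{(x,t'):\ t'\ge0,\ |x-y|\le\sigma_a(t-\tau_3-t')\}\quad\text{is quiet},\tag{5.5}
\end{equation}
and derive a contradiction. By (5.3), $t\ge2u+1$ if $D$ is large.

\step{Step 3: tracing the normal cells backward.} Write $\langle x\rangle=\sqrt{1+|x|^2}$ and let $E(t')=\sup_xN(x,t')e^{-p\langle x-y\rangle}$. We show that
\begin{equation}
E(t-u')\ge c\,e^{-\Lambda u'}\qquad\text{for }u\le u'\le2u,\tag{5.6}
\end{equation}
with $c>0$ independent of $u$ and $D$.

Let $\zeta=\sigma_a(t-\tau_3-t')-h-|x-y|$. For large $D$, (5.5) and Lemma 2.3(a) give $T\ge\theta$ when $\zeta\ge0$ and $t'\ge t-2u$. Let $P_1$ equal $\lambda_a$ on $(-\infty,0]$, decrease linearly to zero on $[0,1]$, and vanish afterward. Put
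\[
\bar N(x,t')=C\,E(t-u')\exp\Big(p\sigma_au'+\Lambda_1(t'-t+u')-\int_0^\zeta P_1\Big).
\]
Since $p<\lambda_a$, we have $N\le\bar N$ at $t'=t-u'$ for a suitable $C$. Where $\zeta<0$,
\[
\frac{(\partial_{t'}-d_1\Delta)\bar N}{\bar N}=\Lambda_1+d_1\lambda_a^2-\frac{d_1(n-1)\lambda_a}{|x-y|}.
\]
Choose a constant $\tau_4$ so large that $|x-y|$ is large whenever $\zeta\le1$ and $t'\le t-\tau_4$. For these times the quotient is at least $r_1$ where $\zeta<0$, by (5.1). Where $\zeta>0$ it has a structural lower bound, which exceeds $r_1-c_4\theta$ for large $c_4$. Thus $N\le\bar N$ up to time $t-\tau_4$, and
\[
N(x,t-\tau_4)\le C\,E(t-u')e^{\Lambda u'}e^{\lambda_a|x-y|}.
\]
Using $N_t\le d_1\Delta N+r_1N$ for the remaining time gives $\eta<N(Q)\le CE(t-u')e^{\Lambda u'}$. This is (5.6).

\step{Step 4: the contradiction.} Let $(x',t')$ be a maximum point of
\[
N(x,t'')\,e^{-p\langle x-y\rangle+(\Lambda+1)t''},\qquad (x,t'')\in\R^n\times[t-2u,t-u].
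\]
From (5.6) and $N\le1/b_1$ we obtain, for large $u$,
\[
t'>t-2u,\qquad N(x',t')\ge c\,e^{-\Lambda(t-t')},\qquad |x'-y|\le Cu .
\]
At the maximum point, (1.1) gives $r_1-c_4T\ge-\Lambda-1-d_1(p^2+np)$. So $T(x',t')<\theta$ if $c_4$ exceeds a structural constant.

For large $D$ we have $B_h(x')\subset B_R$. By Lemma 2.3(a), $B_h(x')\times[0,t']$ contains a point that is not quiet. By Step 2, (5.2) holds at $(x',t'+\tau_5)$, where $\tau_5=\tau_3+h/\sigma_a$.

The growth rate of $N$ is bounded above and below by constants. Comparing the heat kernels started at time $t'-1$, we get $N(x,t'+\tau_5)\ge cN(x',t')$ for $x\in B_{h_1}(x')$. By Lemma 5.2(a), $(x',t')$ ignites with delay $C+(\Lambda/r')(t-t')$, where $C$ is independent of $u$.

Since $\Lambda<r'$ and $t-t'\ge u$, for large $u$ we have $f=V$ on $B_1(x')\times[t-\tau_3-1,t-\tau_3]$. Then $U(y,t-\tau_3)\ge c(u)V>\eta$ for large $V$. This contradicts (5.5). \QED

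\noindent{\bf Proof of Theorem 5.1.} We verify (4.1) with the structural constant $\tau_0$ of Lemma 5.2. By (5.3) and (2.2), sources earlier than $t_1$ contribute at most $\eta/4$ to $U(x,t)$ when $|x|\le R-L^2$. Translate the other sources forward in time by $t'-t\ge\tau_0$. By Lemma 5.3 they land in $\{f=V\}$, so their contribution to $U(x,t)$ is at most $U(x,t')$. Now apply Theorems 4.1(ii) and 3.1. \QED

\sect{6. Pulsed Treatments}

\noindent{\bf Theorem 6.1.} Assume H(2.1)--H(2.3) and $d_4k_2>\kappa(\bar g)$. There are structural constants $\hat\sigma>\sigma_*$ and $\Theta>0$ with the following property. For large $V$ and every $R$ there is a treatment $v$, consisting of pulses of unit duration given at intervals $\Theta\ln V$, such that
\[
t_R(v)\le R/\hat\sigma+C\ln V.
\]
{\bf Proof.} We prescribe $f$ and solve the system with $f$ in place of $vH(N-a_0)$. Lemmas 2.1 and 2.2 use only $0\le f\le V$, so they still apply. At the end we check that $N\ge a_0+\delta$ wherever $f>0$. By uniqueness, our solution is then the one for the treatment $v=f$.

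\step{Step 1: one pulse.} By hypothesis we can fix $\bar\sigma>2\sqrt{d_2\bar g}$ with
\begin{equation}
\sigma_*^2+2\sigma_*\bar\sigma<4d_4k_2.\tag{6.1}
\end{equation}
Let
\[
\Phi(z,t)=k_2t+\frac{z_+^2}{4d_4t},\qquad \mathcal K=\{(z,t):\ t>0,\ \Phi(z,t)<1\}.
\]
Suppose that $f=V$ on $\{|x|\ge R'\}\times[t',t'+1]$, where $R'\in\R$. If $|x|\ge R'-Lz$, then $\{|y|\ge R'\}$ contains a unit ball lying within distance $Lz_++2$ of $x$. Hence
\[
U(x,t'+Lt)\ge\exp\big(L(1-\Phi(z,t))-o(L)\big)\ge M
\]
for large $V$, uniformly for $(z,t)$ in compact subsets of $\mathcal K$.

Let $\mathcal G$ be the set of $(z,t)$ for which there are $j>0$ and $0<u_1<u_2$ with
\[
\bar gu_1<m(u_2-u_1),\qquad (z+j+\bar\sigma u,\,t-u)\in\mathcal K\ \text{ for }u_1\le u\le u_2 .
\]
This set is open and contains $\mathcal K$. Lemma 2.2 shows that, as $V\to\infty$,
\begin{equation}
\sup_{|x|\ge R'-Lz}T(x,t'+Lt)\to0\tag{6.2}
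\end{equation}
uniformly for $(z,t)$ in compact subsets of $\mathcal G$, and uniformly in $R$, $R'$ and $t'$.

The ray $z=\sigma_*t$ leaves $\mathcal K$ at time $t_e=(k_2+\sigma_*^2/4d_4)^{-1}$. By (6.1),
\[
\frac d{du}\Phi(\sigma_*t_e+\bar\sigma u,\,t_e-u)\Big|_{u=0}=\frac{\sigma_*^2+2\sigma_*\bar\sigma}{4d_4}-k_2<0 .
\]
Choosing first $u_2$, then $u_1$ and then $j$ small, we find that $(\sigma_*t_e,t_e)\in\mathcal G$. So the ray stays free of tumor for a while after it leaves the drug.

\step{Step 2: the schedule.} Fix $\sigma_b\in(\sigma_*,2\sqrt{d_1r_1})$. For a small $\eps>0$ and a speed $\sigma_a\le\sigma_*$, both chosen anew in this section, let $\Theta=t_e+2\eps$. Let $Y(0)=0$, and let $Y'$ be $\Theta$-periodic with
\[
Y'=\sigma_a\ \text{ on }(0,t_e+\eps),\qquad Y'=\sigma_b\ \text{ on }(t_e+\eps,\Theta).
\]
If $\sigma_a=\sigma_*$ and $\eps$ is small, then
\begin{equation}
\{(Y(t),t):\eps\le t\le\Theta+\eps\}\subset\mathcal G,\qquad
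\hat\sigma:=\frac{Y(\Theta)}\Theta>\sigma_*,\qquad
\Big(k_2+\frac{\sigma_a^2}{4d_4}\Big)(t_e+\eps)>1.\tag{6.3}
\end{equation}
These conditions are open, so we can fix $\sigma_a<\sigma_*$ for which they hold.

Put $R(t)=R+DL-LY(t/L)$ with a large constant $D$, and let $t_i=i\Theta L$ for $i=0,1,\dots$. Define
\[
f=V\ \text{ on }\bigcup_i\{|x|\ge R(t_i)\}\times[t_i,t_i+1],\qquad f=0\ \text{ elsewhere}.
\]
The time intervals on which $R(t)$ decreases at speed $\sigma_a$ or $\sigma_b$ are called slow or fast phases.

For $t\le\eps L$ we use (3.1). For $\eps L\le t-t_i\le(\Theta+\eps)L$ we use (6.2) and (6.3). For each fixed $\xi_1$, these give
\begin{equation}
\sup\{T(x,t):\ t\ge0,\ |x|\ge R(t)-2\xi_1\}\to0\qquad\text{as }V\to\infty.\tag{6.4}
\end{equation}

Now let $t$ be in a fast phase and $|x|\le R(t)$. A source at time $t-u$ has $u\ge(t_e+\eps)L-1$ and lies at distance at least $\sigma_au$ from $x$. By (2.1) with $p=\sigma_a/2d_4$, and by (6.3),
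\begin{equation}
U(x,t)\le CV\int_{(t_e+\eps)L-1}^\infty(1+u)^ne^{-(k_2+\sigma_a^2/4d_4)u}\,du\to0 .\tag{6.5}
\end{equation}

\step{Step 3: the normal cells keep up.} Fix a small $\eps'>0$. Lemma 3.2 gives a profile $q_a$ with $r'=r-\eps'$ and speed greater than $\sigma_a$. It also gives a profile $q_b$ with $r'=r_1-\eps'$ and speed greater than $\sigma_b$. Let $\xi_1$ be the larger of their widths. On a phase $[t_-,t_+]$, with $q$ the corresponding profile, set
\[
\underline N(x,t)=q\Big(R(t)-\xi_1\frac{t-t_-}{t_+-t_-}-|x|\Big).
\]

We check that $\underline N$ is a subsolution of (1.1) for large $V$. It moves more slowly than the speed of $q$, because $t_+-t_-\ge\eps L$. We have $\Delta\underline N\ge q''$ in distributions, because $q'\le0$ and $|x|$ is convex. By (6.4), $r_1-a_3\phi(U)-c_4T\ge r-\eps'>bN_1$ on its support. In a fast phase, (6.5) raises this bound to $r_1-\eps'$ wherever $0<\underline N<N_1$.

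Consequently, if $N\ge N_1$ for $|x|\ge R(t)-\xi_1$ at the start of a phase, the same holds at its end, and $N\ge N_1$ for $|x|\ge R(t)$ throughout the phase. The condition holds at $t=0$. So $N\ge N_1$ wherever $f>0$, as required.

Finally, $R(t)\le0$ for $t\ge R/\hat\sigma+CL$. From then on (6.4) gives $T\le\eps_0$ everywhere. \QED

When $\bar g=g$, the four theorems combine into a dichotomy.

\head{Corollary 6.2.} Assume H(2.1)--H(2.3) and $2a_3<r_1$, and assume that $s=0$ or that (2.4) holds. Let $c_4$ exceed a structural constant and let $V$ be large. Then
\begin{align*}
\limsup_{R\to\infty}\frac{t_R(V)}{\inf_vt_R(v)}&\le1+C\,\frac{\ln\ln V}{(\ln V)^3}&&\text{if }\ d_4k_2<d_1r+2\sqrt{d_1d_2rg},\\
\liminf_{R\to\infty}\frac{t_R(V)}{\inf_vt_R(v)}&\ge\frac{\hat\sigma}{\sigma_*}>1&&\text{if }\ d_4k_2>d_1r+2\sqrt{d_1d_2rg}.
\end{align*}

\sect{7. Conclusion}

The safety switch turns the treatment of a large tumor into a problem of front propagation. Under the assumptions of Theorem 5.1, constant infusion removes the tumor at speed $\sigma_*-(A+o(1))/(\ln V)^2$. Neither term involves the growth rate of the tumor or the potency of the drug against it. Under the assumptions of Corollary 6.2, one inequality decides whether constant infusion is optimal to this order or is beaten by pulses by a fixed factor.

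Several questions remain open. We have not found the optimal speed above the threshold, and we have not treated the range $\kappa(g)\le d_4k_2\le\kappa(\bar g)$. The speed limits require $c_4$ to be large in terms of the other parameters. Drugs toxic enough to close the switch in healthy tissue are excluded by H(2.2). The results are asymptotic statements about the model and are not dosing recommendations.

\end{document}
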